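# Robustness of the fitted test statistic when some Gaussian data sets are known to be uncorrelated

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is tested against several Gaussian measurements, the correlations between them are often unavailable. Koch's "fitted" test statistic minimises the Mahalanobis distance over the unknown covariance elements. It is conservative when its p-value is computed as if the measurements were independent. We ask whether this remains true when some pairs of measurements are known to be uncorrelated, and the minimisation respects this knowledge. The statistic then becomes a weighted Lovász number. We prove that it is conservative for all sizes of the measurements and all remaining correlations if and only if the graph of uncorrelated pairs is perfect. The positive half rests on an extension of Šidák's inequality to arbitrarily overlapping sums of squares, each taken over uncorrelated variables. This inequality also provides a conservative replacement statistic for every graph. On suitable large imperfect graphs, the fitted statistic can reject a true model with probability arbitrarily close to one.

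## I. Introduction

A published measurement usually comes with its own covariance matrix, but rarely with its covariance with other measurements. For simple hypothesis tests in this situation, Koch [1, 2] proposed to treat the missing elements as nuisance parameters and to minimise the Mahalanobis distance (M-distance) over them. The resulting "fitted" statistic is the largest of the squared M-distances of the single measurements. It is robust: a p-value computed under independence stays valid whatever the true correlations are.

Usually one knows more than nothing. Two results that share no detector, beam or data may safely be taken as uncorrelated, even if each shares something with a third. Such known zeros appear in [2] as an input to the algorithm that inflates parameter uncertainties, but not in the fitted statistic. So what does that statistic become when the zeros are imposed, and is it still robust?

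In Sec. II we identify the statistic and state the answer. It is robust for all sizes of the measurements exactly when the pairs known to be uncorrelated form a perfect graph. Sec. III proves sufficiency, through a new inequality for Gaussian vectors, and Sec. IV proves necessity. Sec. V shows how large the failure can be. Sec. VI treats patterns that occur in practice, and Sec. VII shows what goes wrong when the known correlations are not zero.

The closest earlier results are correlation inequalities. With no known zeros, robustness follows from the work of Šidák and Khatri [3] for single-bin measurements, and from that of Hargé [4] or Royen [5] for larger ones. Recent statistical applications of Royen's inequality are given in [6]. These inequalities bound a joint probability by a *product* of probabilities. With known zeros the relevant events share variables, and the product is then too small even for independent data. We replace it by the exact minimum. Partial knowledge of a covariance has also been used to bound standard errors by semidefinite programming [7]. That work concerns the variance of an estimator, whereas we need the distribution of a statistic in which the covariance is fitted to the data.

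## II. The fitted test statistic with known zeros

Let the data be jointly Gaussian, with $N$ blocks $x_i$ of sizes $N_i\ge1$ and known positive definite covariances $S_{ii}$. For a model prediction $\mu$, put

$$
\xi_i=S_{ii}^{-1/2}(x_i-\mu_i),\qquad D_i^2=|\xi_i|^2,\qquad D^2=(D_1^2,\dots,D_N^2).
$$

We work in these whitened coordinates throughout.

Let $G$ be the graph on the blocks in which $i$ and $j$ are joined if they are **known to be uncorrelated**. A clique of $G$ is thus a set of mutually independent measurements. A positive semi-definite matrix is *admissible* if its diagonal blocks are identity matrices and its $(i,j)$ block vanishes for every edge $ij$. If the model is true, then $\xi\sim\mathcal N(0,V)$ for an unknown admissible $V$.

A statistic $T$ is *robust* if

$$
P_V(T>t)\le P_I(T>t)\qquad\text{for all } t \text{ and all admissible } V .
$$

It is *conservative at confidence level* $\gamma$ if $P_V(T\le q_\gamma)\ge\gamma$ for all admissible $V$, where $q_\gamma$ is the $\gamma$-quantile of $T$ under $V=I$.

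The fitted statistic is

$$
\operatorname{fitted}(\xi)=\min_{S\text{ admissible}}\xi^TS^{-1}\xi .
$$

For singular $S$ we use the pseudo-inverse if $\xi$ is in the range of $S$, and the value $+\infty$ otherwise. For $t>0$, the inequality $\xi^TS^{-1}\xi\le t$ is then equivalent to $S-\xi\xi^T/t\succeq0$.

### Closed form

For $w\in[0,\infty)^N$ define

$$
\omega(w)=\max_{C\text{ clique}}\ \sum_{i\in C}w_i,
\qquad
\vartheta(w)=\min |z|^2 .
$$

The minimum runs over vectors $z$ and unit vectors $u_1,\dots,u_N$, in any dimension, such that $(z\cdot u_i)^2=w_i$ for all $i$ and $u_i\cdot u_j=0$ for all edges $ij$. Allowing $(z\cdot u_i)^2\ge w_i$ changes nothing, since each $u_i$ can be tilted into an extra dimension of its own. So $\vartheta$ is the weighted Lovász number of the complement of $G$ [8, 9].

A graph is *perfect* if the chromatic number of each induced subgraph equals the size of its largest clique. Equivalently, neither the graph nor its complement contains an induced odd cycle of length at least five [10]. We use the following result of Grötschel, Lovász and Schrijver [9, Sec. 9.3]. The function $\vartheta$ is convex, non-decreasing in each argument and homogeneous of degree one, it satisfies $\vartheta\ge\omega$, and

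$$
\vartheta(w)=\omega(w)\ \text{ for all } w\ge0
\quad\Longleftrightarrow\quad G\text{ is perfect}. \tag{1}
$$

For every graph and all block sizes,

$$
\operatorname{fitted}(\xi)=\vartheta(D^2). \tag{2}
$$

This is little more than a translation of Lovász's definition. Assume $\xi\ne0$ and write $\xi_i=D_ie_i$ with unit vectors $e_i$. Suppose an admissible $S$ gives the squared M-distance $t<\infty$. Then $S=UU^T$ and $\xi=Uz$ with $|z|^2=t$. If $U_i$ denotes the rows of $U$ in block $i$, the vectors $u_i=U_i^Te_i$ have unit length, are orthogonal along edges, and satisfy $z\cdot u_i=D_i$. Hence $\vartheta(D^2)\le t$.

Conversely, take optimal $z$ and $u_i$, with signs chosen so that $z\cdot u_i=D_i$, and set

$$
S_{ij}=(u_i\cdot u_j)\,e_ie_j^T+\delta_{ij}\,(I-e_ie_i^T).
$$

This matrix is admissible. For any block vector $c$, the Cauchy–Schwarz inequality gives

$$
c^TSc\ge\Big|\sum_i(c_i\cdot e_i)u_i\Big|^2\ge\frac{(c\cdot\xi)^2}{|z|^2}.
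$$

So $\xi^TS^{-1}\xi\le|z|^2$, which proves Eq. (2).

If $G$ has no edges, Eq. (2) reduces to the formula $\max_iD_i^2$ of [2]. If $G$ is complete, it is the ordinary sum $\sum_iD_i^2$. Both statistics are robust, but those in between need not be.

**Theorem 1.** *For a graph $G$, the following are equivalent.*

*(a) $G$ is perfect.*

*(b) The fitted statistic is robust for all block sizes.*

*(c) There is a confidence level $\gamma\in(\tfrac12,1)$ at which the fitted statistic is conservative for all block sizes.*

The proof occupies the next two sections.

## III. Robustness of overlapping sums of M-distances

On a perfect graph, Eqs. (1) and (2) express the fitted statistic as a maximum of $\chi^2$ variables, one for each clique. Their distributions are known, but they share summands. The next theorem shows that independence is nevertheless the worst case. It places no restriction on how the sums overlap.

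**Theorem 2.** *Let $X\sim\mathcal N(0,V)$ in $\mathbb R^n$, with variances $\lambda_a=V_{aa}>0$. Let $\mathcal C$ be any family of non-empty index sets such that $V_{ab}=0$ whenever $a\ne b$ lie in a common member of $\mathcal C$. Let $X^*$ have independent centred Gaussian components with the same variances. Then, for all thresholds $t_C$,*

$$
P\Big(\sum_{a\in C}X_a^2\le t_C\ \ \forall C\in\mathcal C\Big)\ \ge\
P\Big(\sum_{a\in C}(X_a^*)^2\le t_C\ \ \forall C\in\mathcal C\Big). \tag{3}
$$

The proof uses two classical facts.

- *Plackett's identity* [11], in integrated form. If $V(s)$ is a smooth path of covariances and $\phi$ is smooth and bounded with bounded derivatives, then
$$\frac{d}{ds}E_{V(s)}[\phi]=\frac12\sum_{a,b}\dot V_{ab}(s)\,E_{V(s)}[\partial_a\partial_b\phi].$$
- *Anderson's theorem* [12]. If $W$ is a centred Gaussian vector, $h$ is bounded, even and log-concave, and $m$ is a fixed vector, then $E[h(rm+W)]$ is non-increasing in $r\ge0$.

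Jogdeo [13] combined such facts to prove Šidák's inequality, and the idea of adapting the interpolation to unequal variances is found in [4]. The additional observation here is that fixing *all* variables of one sum leaves the other constraints symmetric in the remaining variables.

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_a)$ and $B_s=\operatorname{diag}(e^{-s/\lambda_a})$, and put

$$
V(s)=B_sVB_s+\Lambda(I-B_s^2),\qquad s\ge0 .
$$

These covariances run from $V$ to $\Lambda$. They keep the diagonal and the zeros of $V$. For $a\ne b$ they satisfy

$$
\dot V_{ab}(s)=-(\lambda_a^{-1}+\lambda_b^{-1})\,V_{ab}(s).
$$

Fix $\varepsilon>0$, write $x_C=(x_a)_{a\in C}$, and smooth the event in Eq. (3):

$$
\psi_C(q)=\frac1{1+e^{(q-t_C)/\varepsilon}},\qquad
\phi(x)=\prod_{C\in\mathcal C}\psi_C(|x_C|^2).
$$

Let $\phi_C$ be the same product with the factor for $C$ left out. All these products have bounded derivatives and are even in each coordinate separately. They are log-concave, because $\ln\psi_C$ is concave and decreasing.

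By Plackett's identity and the symmetry in $a$ and $b$,

$$
\frac{d}{ds}E_{V(s)}[\phi]=-\sum_{a\ne b}\frac{V_{ab}(s)}{\lambda_a}\,E_{V(s)}[\partial_a\partial_b\phi],
$$

where the sum is over ordered pairs. We have

$$
\partial_a\phi=\sum_{C\ni a}2x_a\,\psi_C'(|x_C|^2)\,\phi_C .
$$

If $a\in C$, $b\ne a$ and $V_{ab}(s)\ne0$, then $b\notin C$, so $\partial_b$ acts only on $\phi_C$. Collecting the terms that belong to each $C$ gives

$$
\frac{d}{ds}E_{V(s)}[\phi]
=-2\sum_{C}E_{V(s)}\Big[\psi_C'(|X_C|^2)\sum_{b\notin C}m^C_b\,\partial_b\phi_C(X)\Big],
\qquad
m^C_b=\sum_{a\in C}\frac{V_{ab}(s)}{\lambda_a}X_a. \tag{4}
$$

The covariance of $X_C$ is diagonal, so $m^C$ is exactly the conditional mean of the other variables given $X_C$. Those variables can therefore be written as $m^C+W$, with $W$ centred Gaussian and independent of $X_C$. Condition on $X_C=x_C$ and define

$$
g(r)=E\big[\phi_C(x_C,\ r\,m^C+W)\big].
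$$

The conditional expectation of the inner sum in Eq. (4) is $g'(1)$. The function $\phi_C(x_C,\cdot)$ is log-concave. It is also even, since $\phi_C$ is even in each coordinate. Anderson's theorem thus gives $g'(1)\le0$.

As $\psi_C'\le0$, the right-hand side of Eq. (4) is non-positive. Hence $E[\phi(X)]\ge E[\phi(X^*)]$. Each $|X_C|^2$ and $|X^*_C|^2$ has a density, so letting $\varepsilon\to0$ proves Eq. (3). ∎

Now take $X=\xi$, and associate with each clique of $G$ the set of all its bins. Every admissible $V$ is diagonal on such a set. We obtain a version of the $f_{\max}$ statistics of [2] that uses the known zeros.

**Corollary.** *For every graph $G$, all block sizes, any family $\mathcal C$ of cliques and any continuous increasing functions $f_C$, the statistic*

$$
\max_{C\in\mathcal C}\ f_C\Big(\sum_{i\in C}D_i^2\Big) \tag{5}
$$

*is robust. In particular, the "clique statistic" $\omega(D^2)$ is robust.*

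With Eqs. (1) and (2), this proves that (a) implies (b) in Theorem 1. That (b) implies (c) is immediate.

One useful choice of $f_C$ is the $\chi^2$ distribution function with $\sum_{i\in C}N_i$ degrees of freedom. An analyst may then inspect every combination of mutually independent measurements and pick the one with the smallest p-value. The look-elsewhere correction obtained from independent toy values $D_i^2\sim\chi^2_{N_i}$ is valid for all admissible correlations. No smaller correction is valid, because $V=I$ is admissible.

## IV. A restriction on robust test statistics

The converse holds for a whole class of statistics. Write $\mathbf 1_A$ for the indicator vector of a set $A$ of blocks, and $w_A$ for $w$ with the entries outside $A$ set to zero.

**Theorem 3.** *Let $T:[0,\infty)^N\to[0,\infty)$ be convex, non-decreasing in each argument and homogeneous of degree one. Suppose that, for some $\gamma\in(\tfrac12,1)$, the statistic $T(D^2)$ is conservative at confidence level $\gamma$ for all block sizes. Then*

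$$
T(w)=\max_{C\text{ clique}}T(w_C)\qquad\text{for all } w\ge0. \tag{6}
$$

*If also $T(\mathbf 1_{\{i\}})\le1$ for all $i$, then $T\le\omega$.*

Within this class and with this normalisation, the clique statistic is therefore the pointwise largest one that is robust for all block sizes.

*Proof.* The function $T$ is subadditive and monotone, hence Lipschitz. Let $w$ be a point with positive entries at which $T$ is differentiable, and let $y\ge0$ be its gradient there. We claim that the support of $y$ is a clique.

Suppose instead that $y_i,y_j>0$ for two distinct blocks that are not joined in $G$. Choose the block sizes $N_k=\lceil nw_k\rceil$. Let $V_\rho$ correlate the first $\min(N_i,N_j)$ bins of blocks $i$ and $j$ in pairs, with coefficient $\rho\in[0,1)$, and leave everything else independent. This matrix is admissible.

As $n\to\infty$, the vector $(D^2-nw)/\sqrt n$ tends in distribution to a centred Gaussian vector. Its variances are $2w_k$, and its only possibly non-zero covariance is $2\rho^2\min(w_i,w_j)$, between $i$ and $j$. Homogeneity and the delta method give

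$$
\frac{T(D^2)-nT(w)}{\sqrt n}\ \longrightarrow\ \mathcal N(0,\sigma_\rho^2),
\qquad
\sigma_\rho^2=2\sum_ky_k^2w_k+4\rho^2y_iy_j\min(w_i,w_j).
$$

Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(\gamma)>0$. The case $\rho=0$ shows that $(q_\gamma-nT(w))/\sqrt n\to\sigma_0z_\gamma$. For any $\rho>0$ we then have

$$
P_{V_\rho}\big(T(D^2)\le q_\gamma\big)\ \longrightarrow\ \Phi\Big(z_\gamma\frac{\sigma_0}{\sigma_\rho}\Big)<\gamma . \tag{7}
$$

This contradicts the assumption, so the support of $y$ lies in a clique $C$.

Homogeneity gives $T(w)=y\cdot w$. Convexity then gives $T(v)\ge y\cdot v$ for all $v\ge0$. Therefore

$$
T(w)=y\cdot w_C\le T(w_C).
$$

By monotonicity no clique gives more than $T(w)$, so Eq. (6) holds at $w$. Such points are dense and both sides are continuous, so it holds everywhere. Finally, subadditivity gives $T(w_C)\le\sum_{i\in C}w_i\,T(\mathbf 1_{\{i\}})$, which proves the last claim. ∎

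Under condition (c) of Theorem 1, we may apply this to $T=\vartheta$, since $\vartheta(\mathbf 1_{\{i\}})=1$. We get $\vartheta\le\omega$ and hence $\vartheta=\omega$. By Eq. (1), $G$ is perfect. This completes the proof of Theorem 1. ∎

The proof also shows how little it takes to break the fitted statistic on an imperfect graph. For suitable large blocks, an arbitrarily weak correlation between a single pair of them is enough.

## V. Undercoverage for odd rings of measurements

To find the size of the effect, let $G$ be a cycle of odd length $N=2m+1\ge5$. Indices are taken modulo $N$.

Apply Eq. (2) to single bins $\xi_i=\sqrt{w_i}$, and write $S-\xi\xi^T/t$ as a Gram matrix. For any graph, this shows that $\vartheta(w)\le t$ if and only if there are vectors $v_i$ with

$$
|v_i|^2=1-\frac{w_i}{t},\qquad
v_i\cdot v_j=-\frac{\sqrt{w_iw_j}}{t}\quad\text{for all edges } ij. \tag{8}
$$

On the ring, for positive $w$ and $t>\omega(w)$, the angle between $v_i$ and $v_{i+1}$ must be $\pi-\beta_i(t)$, where

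$$
\beta_i(t)=\arccos\sqrt{\frac{w_iw_{i+1}}{(t-w_i)(t-w_{i+1})}} .
$$

Each $\beta_i$ has a positive derivative in $t$. In this range of $w$ and $t$,

$$
\sum_i\beta_i(t)=\pi\quad\Longrightarrow\quad\vartheta(w)=t. \tag{9}
$$

This is a case of the known angle conditions for completing a matrix on a cycle [14], and it has a short proof. If the sum is $\pi$, successive turns by $\pi-\beta_i$ in a plane add up to $2m\pi$. They close up, so Eq. (8) has a solution. Conversely, any solution gives a chain of directions $v_1,-v_2,v_3,\dots,v_N,-v_1$ with successive angles $\beta_i$. The triangle inequality on the sphere forces $\sum_i\beta_i\ge\pi$, which fails as soon as $t$ is lowered.

### Large blocks

Equation (9) gives $\vartheta(1,\dots,1)=1+1/\cos(\pi/N)>2$. By the implicit function theorem, $\vartheta$ is smooth near this point. By symmetry and homogeneity, its partial derivatives there are equal and positive.

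Let all blocks have $n$ bins. Make blocks $1,3,\dots,2m-1$ identical, make blocks $2,4,\dots,2m$ identical, and let these two groups and block $N$ be independent. This is admissible. It multiplies the variance of $\sum_iD_i^2$ by $(2m^2+1)/(2m+1)$. The argument leading to Eq. (7) shows that, as $n\to\infty$, the probability of rejecting a true model tends to

$$
1-\Phi\left(z_\gamma\sqrt{\frac{2m+1}{2m^2+1}}\right).
$$

For an assumed significance level of $0.3\%$, this is $2.0\%$ for five blocks and $4.8\%$ for seven. It approaches $50\%$ for long odd rings. Even rings are perfect, so for them the real level never exceeds the assumed one.

### Single bins

Large blocks are not needed for the failure, and $50\%$ is not its limit.

**Theorem 4.** *Let $G$ be the disjoint union of $M$ five-cycles, with one bin per block. There are admissible covariances for which, at any fixed confidence level $\gamma\in(0,1)$, the probability that the fitted test rejects the true model tends to one as $M\to\infty$.*

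*Proof.* Consider one pentagon first. The convex hull of the vectors $\mathbf 1_A$, where $A$ contains no edge, is given by $w\ge0$, $w_i+w_{i+1}\le1$ and $\sum_iw_i\le2$ [9, Sec. 9.1]. Each such vector has $\vartheta(\mathbf 1_A)\le1$: take a unit vector $z$, put $u_i=z$ on $A$, and use new orthogonal directions elsewhere. Convexity and homogeneity give

$$
\vartheta(w)\le\max\Big(\omega(w),\ \tfrac12\sum_iw_i\Big).
$$

So under independence,

$$
p_I(t):=P_I(\operatorname{fitted}>t)\le5e^{-t/2}+P(\chi^2_5>2t)=O(e^{-t/2}).
$$

For the true covariance $V$, take the Gram matrix of Lovász's "umbrella" [8],

$$
u_i=\Big(b\cos\tfrac{4\pi i}5,\ b\sin\tfrac{4\pi i}5,\ 5^{-1/4}\Big),\qquad b^2=1-5^{-1/2}.
$$

These are unit vectors with $u_i\cdot u_{i+1}=0$, so $V$ is admissible. The data are $\xi_i=u_i\cdot Z$, with $Z$ standard normal in $\mathbb R^3$.

Let the direction of $z$ be close to the positive third axis, and put $w_i=(u_i\cdot z)^2$ and $t=|z|^2$. Then $w_i/t$ is close to $1/\sqrt5$, so $t>\omega(w)$. The projections $v_i$ of the $u_i$ onto the plane $z^\perp$ solve Eq. (8).

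On the axis, each oriented angle from $v_i$ to $v_{i+1}$ equals $4\pi/5$. Nearby, these angles stay in $(0,\pi)$, so they equal $\pi-\beta_i(t)$. Their sum is continuous and a multiple of $2\pi$, so it stays equal to $4\pi$. Thus $\sum_i\beta_i(t)=\pi$, and Eq. (9) shows that $\operatorname{fitted}=|Z|^2$ whenever $Z$ lies in a certain open cone.

The length and direction of $Z$ are independent. Hence, for some $c>0$,

$$
p_V(t):=P_V(\operatorname{fitted}>t)\ge c\,P(\chi^2_3>t)\ge c\sqrt{2t/\pi}\;e^{-t/2}.
$$

It follows that $p_V(t)/p_I(t)\to\infty$ as $t\to\infty$.

For $M$ pentagons, Eq. (8) can be solved separately on each, so the fitted statistic is the maximum over the pentagons. Its distribution under independence is continuous, and its critical value $t_M$ satisfies $(1-p_I(t_M))^M=\gamma$. Thus $t_M\to\infty$ and $Mp_I(t_M)\to-\ln\gamma>0$, which gives $Mp_V(t_M)\to\infty$. For independent copies of the umbrella, the acceptance probability $(1-p_V(t_M))^M$ therefore tends to zero. ∎

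The lower bound on $p_V/p_I$ grows only like $\sqrt t$, so this argument needs an enormous $M$. The covariances used in this section are singular, but the undercoverage persists when a sufficiently small amount of the identity is mixed in.

## VI. Application to common patterns of measurements

Many natural patterns are perfect [9, Sec. 9.2], so Theorem 1 allows the fitted statistic to be used for them directly.

| Correlations are possible between | Fitted statistic |
|---|---|
| Any specified pairs among at most four results | Largest sum of $D_i^2$ over mutually independent results |
| Results of the same experiment | Sum over experiments of their largest $D_i^2$ |
| Results with overlapping data-taking intervals | Largest sum over results with disjoint intervals |
| Results sharing their detector or their beam, with one of each per result | Maximum-weight matching of detectors to beams |

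The smallest imperfect pattern consists of five results, each of which shares an input only with its two cyclic neighbours. Its graph $G$ is again a pentagon. There one can use the clique statistic.

The second row could also be obtained by applying Royen's inequality within each experiment. For a general pattern, that inequality gives

$$
P_V\big(\omega(D^2)\le t\big)\ \ge\prod_{C\text{ maximal clique}}P\Big(\sum_{i\in C}D_i^2\le t\Big). \tag{10}
$$

Since Eq. (10) also holds for $V=I$, Theorem 2 is never weaker. The following example shows that the gain can be of the order of the critical value itself.

Take a sequence of $N$ two-bin results, each possibly correlated with its immediate neighbours only. This is a case of the third row. The fitted statistic $T_k$ of the first $k$ results obeys

$$
T_k=\max(T_{k-1},\ T_{k-2}+D_k^2),\qquad T_0=T_{-1}=0 .
$$

Its increments satisfy $\Delta_k=\max(0,D_k^2-\Delta_{k-1})$. Under independence, the $D_k^2$ are independent exponential variables with mean 2. By lack of memory, $\Delta_k$ has that same distribution with some probability $p_k$ and is zero otherwise, where

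$$
p_k=E\big[e^{-\Delta_{k-1}/2}\big]=1-\tfrac12p_{k-1}.
$$

So $p_k$ tends geometrically to $2/3$, a constant known from [15]. This gives $E[T_N]=\tfrac43N+O(1)$. The statistic is 1-Lipschitz in each $D_k^2$, so the Efron–Stein inequality gives $\operatorname{Var}T_N\le4N$. By Theorem 1, the smallest valid critical value at any fixed confidence level is

$$
\tfrac43N+O(\sqrt N).
$$

For comparison, let $N=5m+1$. Going from $1$ to $N$ with $m$ steps of length two and $m$ steps of length three gives $\binom{2m}{m}$ maximal cliques, each with $4m+2$ bins. At $t=10m$, their tail probabilities add up to at least

$$
\binom{2m}{m}\,e^{-5m}\frac{(5m)^{2m}}{(2m)!}\ \sim\ \frac{(25e^{-3})^m}{2\pi m}\ \longrightarrow\ \infty .
$$

The product in Eq. (10) then tends to zero. For large $m$, that bound needs a critical value above $2(N-1)$, which is asymptotically at least $50\%$ too high.

## VII. Presence of known non-zero correlations

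It matters that the known correlations are zero. If they are not, the natural substitute for $V=I$ is the completion with the largest determinant. This need not be the worst case, even when the known pairs form a path.

Take five single bins with known neighbour correlations $0,\rho,\rho,0$, where $0<\rho<1$. A matrix specified on a path and on the diagonal has a positive semi-definite completion exactly when its specified $2\times2$ blocks are positive semi-definite [16]. Applied to $S-\xi\xi^T/t$, this shows that the fitted statistic is the largest squared M-distance among the four neighbouring pairs.

With $\bar\rho=\sqrt{1-\rho^2}$, write

$$
\xi_2=\rho\xi_3+\bar\rho Y,\qquad \xi_4=\rho\xi_3+\bar\rho Y'.
$$

Let $\xi_1,\xi_3,\xi_5$ and the pair $(Y,Y')$ be independent, and let the standard normal variables $Y,Y'$ have correlation $\kappa$. The maximum-determinant completion is the Markov chain $\kappa=0$ [16]. We have

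$$
P(\operatorname{fitted}\le t)=E\big[h(\xi_3,Y)\,h(\xi_3,Y')\big],
\qquad
h(x,y)=\mathbf 1\{x^2+y^2\le t\}\ F_{\chi_1^2}\big(t-(\rho x+\bar\rho y)^2\big).
$$

Differentiating the density of $(Y,Y')$ shows that the derivative in $\kappa$ at zero is $E[k(\xi_3)^2]$, where $k(x)=E[Yh(x,Y)]$. For $x,y>0$ with $x^2+y^2<t$, we have $h(x,y)<h(x,-y)$. So $k(x)<0$ for $0<x<\sqrt t$, and the derivative is positive. At every confidence level, a small negative $\kappa$ therefore causes undercoverage.

## VIII. Conclusions

For jointly Gaussian measurements with some pairs known to be uncorrelated, the fitted statistic is a weighted Lovász number of the squared block M-distances. Its calibration under independence is conservative for all block sizes exactly when the graph of those pairs is perfect. Correct additional information about the covariance can thus destroy the robustness of a statistic that was robust without it.

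The clique statistic avoids this problem. It is the largest ordinary $\chi^2$ over sets of mutually independent measurements. It agrees with the fitted statistic on perfect graphs and is robust on all graphs. Its exact worst-case p-value can be computed from independent $\chi^2$ variables.

We have not determined which imperfect graphs remain robust for one fixed choice of block sizes. We also do not know whether the balls in Theorem 2 can be replaced by arbitrary convex sets that are symmetric in each coordinate.

## References

[1] L. Koch, *Robust test statistics for data sets with missing correlation information*, arXiv:2102.06172.

[2] L. Koch, *Hypothesis tests and model parameter estimation on data sets with missing correlation information*, arXiv:2410.22333.

[3] Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967); C. G. Khatri, Ann. Math. Statist. **38**, 1853 (1967).

[4] G. Hargé, *A particular case of correlation inequality for the Gaussian measure*, Ann. Probab. **27**, 1939 (1999).

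[5] T. Royen, Far East J. Theor. Stat. **48**, 139 (2014).

[6] J. Jin, Z. T. Ke and J. Wang, *Applications of Royen's Gaussian Correlation Inequality in high-dimensional testing*, arXiv:2610.15188; A. Ramdas, arXiv:2610.11279, Sec. 4.

[7] M. D. Cocci and M. Plagborg-Møller, *Standard errors for calibrated parameters*, arXiv:2109.08109; J. Cha, Y. Sasaki and N. M. P. Tan, *Bounds for standard errors in combined data*, arXiv:2606.24867.

[8] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inform. Theory **25**, 1 (1979).

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[10] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, *The strong perfect graph theorem*, Ann. of Math. **164**, 51 (2006).

[11] R. L. Plackett, Biometrika **41**, 351 (1954).

[12] T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).

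[13] K. Jogdeo, Ann. Math. Statist. **41**, 1357 (1970).

[14] W. Barrett, C. R. Johnson and P. Tarazaga, *The real positive definite completion problem for a simple cycle*, Linear Algebra Appl. **192**, 3 (1993).

[15] D. Gamarnik, T. Nowicki and G. Swirszcz, Random Structures Algorithms **28**, 76 (2006).

[16] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. **58**, 109 (1984).
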